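# Order doubling for interval derivatives of exp-log expressions, and a reliable RejectIndex test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting boxes with a small *RejectIndex* has so far been a heuristic of interval global optimization. We study what is needed to make it reliable for natural interval extensions of expressions built from the arithmetic operations, square root, exp and log. Enclosures alone are not enough. A method that sees only outward rounded enclosures, and is correct for polynomial expressions, must cover the search region by boxes that pass the ordinary lower bound test. If some global minimizer is stationary, one more number is enough: a Lipschitz constant computed by interval arithmetic on a slightly larger region. The reason is a phenomenon that occurs at every order. For these expressions, the width of the forward mode interval enclosure of the $k$-th derivative bounds the true derivative of order $2k$ inside the box, with a constant independent of the expression. The order $2k$ cannot be raised, and the sine cannot be admitted. For stationary nondegenerate minimizers with first order overestimation in every variable, the extra number lowers the cost of verified optimization from $\Omega(\varepsilon^{-n/2})$ to $O(\log(1/\varepsilon))$ evaluations.

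**Keywords:** Interval methods, global optimization, RejectIndex, cluster problem, automatic differentiation

## 1. Introduction

Our task is to enclose

$$f^*=\min_{x\in X}f(x) \tag{1}$$

in an interval of width at most $\varepsilon$, where $X\subset\mathbb R^n$ is a box with nonempty interior. As in (Csendes, 2001), some global minimizer is assumed to be a stationary point of $f$.

For an interval $U=[\underline U,\overline U]$ we write $w(U)$ for its width, $\operatorname{mid}U$ for its midpoint, and $|U|=\max_{u\in U}|u|$. The width of a box is that of its longest edge, and $\|\cdot\|$ is the maximum norm. The $k$-th derivative of $t\mapsto f(c+th)$ at $0$ is denoted by $D^kf(c)[h]$.

**Definition 1.** An *expression* is built from real constants and the variables by addition, subtraction, multiplication, squaring, and the functions $\psi(u)=1/u,\ \sqrt u,\ \exp u,\ \log u$. It is *polynomial* if no $\psi$ occurs. Its *natural interval extension* $F$ replaces every operation by the exact range of that operation. We evaluate an expression only on boxes where the interval arguments of $1/u$ avoid zero and those of $\sqrt u$ and $\log u$ are positive.

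**Definition 2.** Given a box $Y$ and a direction $h\in\mathbb R^n$, forward differentiation assigns *interval Taylor coefficients* $U_0,U_1,\dots$ to each subexpression $u$. Here $U_0$ is the natural interval extension. The variable $x_j$ has coefficients $(Y_j,h_j,0,\dots)$, a constant $a$ has $(a,0,\dots)$, and sums and differences are formed termwise. For products and squares,

$$(UV)_k=\sum_{i=0}^kU_iV_{k-i}\qquad(k\ge1).$$

The coefficients of $\psi(u)$ are $G^0_0,G^0_1,\dots$, given by the chain rule

$$G^r_0=\psi^{(r)}(U_0),\qquad G^r_k=\sum_{j=1}^k\frac jk\,U_jG^{r+1}_{k-j}. \tag{2}$$

The coefficients of the whole expression are denoted by $F_k(Y;h)$. They contain $D^kf(y)[h]/k!$ for all $y\in Y$ (Moore, 1979).

**Definition 3.** The *interval Lipschitz constant* $\Lambda(Y)$ is $0$ for constants and $1$ for variables, and is propagated by

$$\Lambda_{u\pm v}=\Lambda_u+\Lambda_v,\qquad \Lambda_{uv}=\Lambda_u|V_0|+|U_0|\Lambda_v,\qquad \Lambda_{\psi(u)}=|\psi'(U_0)|\Lambda_u ,$$

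with squares treated as products.

This classical constant satisfies $w(F(Y'))\le\Lambda(Y)w(Y')$ for $Y'\subseteq Y$ (Neumaier, 1990). Computing it costs about as much as one evaluation of $F$.

For a number $\hat f$ put

$$p(\hat f,Y)=\frac{\hat f-\underline F(Y)}{w(F(Y))}.$$

The RejectIndex of Casado and García (1998) is $pf^*(Y)=p(f^*,Y)$. Csendes (2001, 2004) used it to select the next box and gave convergence conditions. Kreinovich and Csendes (2001) supplied a justification of its form. It has also been used to delete boxes, at the risk of losing the minimizers (Casado et al., 2001; Casado et al., 2003). We ask when such a deletion is safe, and study the following procedure with a parameter $\kappa$.

**Algorithm**

**Step 1** Set $L:=\{X\}$ and $\tilde f:=\operatorname{mid}F(X)+\kappa w(X)^2$.

**Step 2** Choose a widest box $A\in L$. If $3\kappa w(A)^2\le\varepsilon$, return $[\tilde f-\varepsilon,\tilde f]$ and $L$.

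**Step 3** Replace $A$ in $L$ by the $2^n$ boxes $Y$ obtained by halving all its edges. For each of them set $\tilde f:=\min\{\tilde f,\ \operatorname{mid}F(Y)+\kappa w(Y)^2\}$.

**Step 4** Delete every $Y\in L$ with

$$p(\tilde f,Y)<\frac12-\frac{2\kappa\,w(Y)^2}{w(F(Y))}, \tag{3}$$

and go to Step 2.

Condition (3) is equivalent to $\operatorname{mid}F(Y)>\tilde f+2\kappa w(Y)^2$, and we read it in this way if $w(F(Y))=0$. Costs will be measured by

$$J_s(\varepsilon)=\int_X\frac{dx}{(f(x)-f^*+\varepsilon)^s}.$$

First order bounds leave a cluster of boxes around each minimizer. The usual remedy is a second order bounding method (Du and Kearfott, 1994; Wechsung et al., 2014). It needs either derivative or slope enclosures on every box, or a bound on the second derivatives (Baritompa and Cutler, 1994). Likewise, in Taylor forms an enclosure of the $k$-th derivative gives a remainder of order $k$, or $k+1$ if it is recomputed on every box (Neumaier, 2003). With only point values and a strict upper bound for the Lipschitz constant, certification costs $J_n(\varepsilon)$ evaluations up to a logarithmic factor (Bachoc et al., 2021).

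In Section 2.1 we show that no rejection test based on enclosures alone can improve on the lower bound test. Section 2.2 contains the main result, Theorem 4: for the expressions of Definition 1, the width of $F_k$ bounds the derivative of order $2k$. Complex interval evaluation is known to bound derivatives through Cauchy's estimates (Petras, 2002). We know of no earlier result of this kind for real interval arithmetic, and the statement is false for exact ranges.

In Section 2.3 we deduce that a single interval Lipschitz constant provides a safe $\kappa$, and that the Algorithm then costs $O(J_{n/2}(\varepsilon))$ evaluations. This does not contradict the bound of Bachoc et al., because it uses the way the constant was computed.

## 2. Theoretical results

### 2.1. What enclosures alone can certify

The counterexamples in (Csendes, 2001) use inclusion functions constructed for the purpose. We first determine which finite sets of enclosures can arise from interval arithmetic itself.

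A *table* assigns intervals $I_i$ to finitely many distinct, possibly degenerate boxes $Y_i$. It is *consistent* if

(a) $Y_i\subseteq Y_j$ implies $I_i\subseteq I_j$,

(b) $Y_i\cap Y_j\neq\emptyset$ implies $\underline I_i\le\overline I_j$, and

(c) $I_i$ is a point whenever $Y_i$ is a point.

It is *strict* if moreover $I_i\subset\operatorname{int}I_j$ in (a) for $i\ne j$, and (b) holds strictly unless $Y_i$ and $Y_j$ are the same point.

**Theorem 1.** A table is consistent if and only if it can be approximated arbitrarily well by tables $(Y_i,F(Y_i))$ of polynomial expressions. Every strict table is realized exactly by a polynomial expression.

The closest earlier results approximate the exact range of a function by interval evaluations of neural networks (Baader et al., 2020; Wang et al., 2022). Here the overestimation is prescribed too. The proof uses the doubling of variables known from mixed monotone systems (Coogan, 2020), and step polynomials of the type used by Kuhn (1964).

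*Proof.* 1. Tables of natural interval extensions are consistent, and so are their limits.

Conversely, take a consistent table. Let $P\subset\mathbb R^{2n}$ consist of the points

$$y_i^-=(\underline Y_i,-\overline Y_i),\qquad y_i^+=(\overline Y_i,-\underline Y_i).$$

In the componentwise order, each of $y_j^-\le y_i^-$ and $y_i^+\le y_j^+$ means $Y_i\subseteq Y_j$. The relation $y_i^-\le y_j^+$ means $Y_i\cap Y_j\ne\emptyset$. The relation $y_j^+\le y_i^-$ holds only if both boxes are the same point. Hence $\phi(y_i^-)=\underline I_i$, $\phi(y_i^+)=\overline I_i$ defines a nondecreasing function on $P$. It is strictly increasing if the table is strict.

Fix a cube $Q$ containing $P$ in its interior. Call a polynomial expression $g$ in $2n$ variables *monotone* if its natural interval extension on every box $[z,z']\subseteq Q$ equals $[g(z),g(z')]$. For such a $g$, the expression $g(x,-x)$ has the enclosure $[g(y_i^-),g(y_i^+)]$ on $Y_i$. So it suffices to approximate $\phi$ by monotone expressions.

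2. Monotone expressions are closed under sums, nonnegative multiples and addition of constants. Those with values in $[0,1]$ are also closed under $g_1g_2$ and $1-(1-g_1)(1-g_2)$. Rescale $Q$ to the unit cube. For $0<\theta<1$ the expression

$$\bigl(1-(1-z_l)^m\bigr)^{M},\qquad M=\lceil(1-\theta)^{-m}\rceil,$$

is monotone. As $m\to\infty$ it tends to $1$ for $z_l>\theta$ and to $0$ for $z_l<\theta$.

Products of these expressions approximate on $P$ the indicator of any set $\{z\ge y\}$ with $y\in P$. The second operation gives the indicators of unions of such sets, among them all sets $\{\phi\ge a\}$. The function $\phi$ is a constant plus a nonnegative combination of these indicators.

3. The restrictions of monotone expressions to $P$ thus form a convex dense subset of the cone of nondecreasing functions on $P$. In finite dimensions, a convex set contains the interior of its closure. Every strictly increasing function lies in that interior. □

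**Definition 4.** An *enclosure method* knows the objective only through queries. It submits a box $Y$ and a tolerance $\eta>0$, and receives an interval that contains $F(Y)$ and whose endpoints are within $\eta$ of those of $F(Y)$. After finitely many queries it returns a number $\ell$. It is *reliable* if $\ell\le f^*$ for all admissible answers and all polynomial expressions that have a stationary global minimizer.

**Theorem 2.** Run a reliable enclosure method on any expression, with the answers $F(Y)+[-\eta/2,\eta/2]$. Suppose that it returns $\ell\ge f^*-\varepsilon$.

1. The submitted boxes with $\underline F(Y)\ge f^*-\varepsilon$ cover $X$.

2. Suppose that a box $W\subseteq X$ and a number $\gamma>0$ satisfy
$$\underline F(Y)\le\min_Yf-\gamma\,w(Y)\quad\text{for all boxes }Y\subseteq W. \tag{4}$$
Then the number of queries is at least $\gamma^n\int_W(f-f^*+\varepsilon)^{-n}dx$.

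*Proof.* 1. Otherwise the uncovered set, being relatively open, contains an interior point $z$ of $X$. Choose $\nu<f^*-\varepsilon$ larger than $\underline F(Y)$ for every submitted box $Y$ containing $z$. Then $\nu\in\operatorname{int}F(Y)$ for these boxes, and $\{z\}$ itself was not submitted.

Cover $\partial X$ by finitely many boxes $B\subseteq\partial X$, so small that $\underline F(B)>\nu$. Form the table of $F$ on the submitted boxes and the boxes $B$, and add the row $(\{z\},\nu)$. This table is consistent.

Take a polynomial expression $g$ whose table is sufficiently close to it. Then all the answers received are admissible for $g$, and

$$g(z)<f^*-\varepsilon\le\ell,\qquad g(z)<\min_{\partial X}g.$$

The global minimizers of $g$ are therefore interior, hence stationary, and the method returns a wrong bound for $g$.

2. Let $Y$ be a covering box that meets $W$. For $y\in Y\cap W$, isotonicity and (4) give

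$$f^*-\varepsilon\le\underline F(Y\cap W)\le f(y)-\gamma w(Y\cap W).$$

So the integral over $Y\cap W$ is at most $\gamma^{-n}$. Sum over the covering boxes. □

**Remark 1.** Rounding is not essential when $Y\subsetneq Y'$ always implies $F(Y)\subset\operatorname{int}F(Y')$. The table in the proof is then strict, and Theorem 2 also holds for methods that receive exact answers.

By Theorem 2, neither the RejectIndex nor any other function of the computed enclosures can reliably dispose of a region that has not passed the ordinary lower bound test.

### 2.2. What derivative enclosures certify

The argument of this subsection follows the position of each intermediate value within its enclosure. For $u\in U$ let

$$d(u,U)=\min\{u-\underline U,\ \overline U-u\},\qquad H(u,U)=\frac{2(u-\underline U)(\overline U-u)}{w(U)},$$

with $H=0$ if $w(U)=0$. In terms of the index $p=p(u,Y)$, we have $H(u,F(Y))=2w(F(Y))\,p(1-p)$.

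The function $H$ is the harmonic mean of the distances from $u$ to the two endpoints. The harmonic mean is continuous, nondecreasing, concave and homogeneous. Hence $H$ does not decrease when $U$ is enlarged, and

$$d\le H\le2d,\qquad |u|+d\le|U|,\qquad H(u\pm v,U\pm V)\ge H(u,U)+H(v,V). \tag{5}$$

We also use $w(A\pm B)=w(A)+w(B)$ and $w(AB)\ge|A|\,w(B)$. Below, $v^2/|V|$ is read as $0$ if $V=\{0\}$.

**Lemma 1.** For $u\in U$ and $v\in V$,

$$H(uv,UV)\ge\frac{v^2}{|V|}H(u,U)+\frac{u^2}{|U|}H(v,V).$$

For $v=u$ and $V=U$ this remains true with the exact range of the square in place of $UV$.

*Proof.* The claim is trivial if $U$ or $V$ is $\{0\}$. By scaling, sign changes and symmetry we may take $U=[\alpha,1]$ and $V=[\beta,1]$ with $-1\le\alpha\le\beta\le1$.

1. Let $\alpha\le0$. Then $UV=[\alpha,1]$ and $H(v,V)\le H(v,[\alpha,1])$. The claim follows from

$$\begin{aligned}&(1-uv)(uv-\alpha)-v^2(1-u)(u-\alpha)-u^2(1-v)(v-\alpha)\\&\qquad=(1-u)(1-v)\bigl[(u-\alpha)(v-\alpha)-\alpha(1+\alpha)\bigr]\ \ge\ 0 .\end{aligned}$$

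2. Let $\alpha>0$. The case $\beta=1$ is trivial, so let $\beta<1$. We have

$$UV=\alpha\beta+\beta(U-\alpha)+\alpha(V-\beta)+(U-\alpha)(V-\beta),$$

and the same identity holds for $uv$. Apply (5) to the sum and part 1 to its last term. This gives

$$H(uv,UV)\ge\Bigl(\beta+\frac{(v-\beta)^2}{1-\beta}\Bigr)H(u,U)+\Bigl(\alpha+\frac{(u-\alpha)^2}{1-\alpha}\Bigr)H(v,V).$$

By the Cauchy–Schwarz inequality, the two coefficients are at least $v^2$ and $u^2$.

3. The range of the square differs from $UU$ only if $\alpha<0$. It is then $[0,1]$, and

$$H(u^2,[0,1])=2u^2(1-u^2)=2u^2H(u,[-1,1])\ge2u^2H(u,U).\qquad\square$$

**Lemma 2.** Put $\mu(A)=\max\{w(A),|A|\}$. For intervals $A,V$ and $v\in V$,

$$w(AV)\ge|v|\,w(A)+(|V|-|v|)\,\mu(A).$$

*Proof.* After a sign change, $|V|=\overline V$, so $V$ contains $[\,|v|,|V|\,]$. The product of $A$ and this interval has width $|V|w(A)$ if $0\in A$. Otherwise it has width $|v|w(A)+(|V|-|v|)|A|$. In both cases this is the stated bound. □

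**Lemma 3.** Let $\psi$ be one of the four functions of Definition 1, and let $U$ be an admissible argument. On $U$ we can write

$$\psi(u)=a\pm\sum_{m\ge1}b_mv^m,\qquad b_m\ge0, \tag{6}$$

where $v=u-\underline U$ or $v=\overline U-u$, and the radius of convergence exceeds $w(U)$. Consequently, for $u\in U$ and integers $r,s\ge1$,

$$|\psi^{(r)}(U)|-|\psi^{(r)}(u)|\ \ge\ |\psi^{(r+s)}(u)|\,\frac{d(u,U)^s}{s!}. \tag{7}$$

*Proof.* Expand $\exp$ at $\underline U$, and the other three functions at the endpoint farther from zero. This gives (6). Thus $|\psi^{(r)}|$ is a power series in $v$ with nonnegative coefficients. Increase $v$ by $d(u,U)$, which keeps the argument in $U$, and retain the terms of orders $0$ and $s$ in the increment. □

**Theorem 3.** Let $f$ be given by an expression, let $c+[-\delta,\delta]^n\subseteq Y$ with $\delta>0$, and let $\|h\|\le1$. Then

$$\bigl(Df(c)[h]\bigr)^2\le\frac{\Lambda(Y)}{\delta}\,H\bigl(f(c),F(Y)\bigr),\qquad \bigl|D^2f(c)[h]\bigr|\le\frac{2\Lambda(Y)}{\delta}.$$

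The first inequality has the form of the Bernstein–Szegő inequality, with no degree in it. It is also an interval analogue of the bound of Khrapchenko (1971) for Boolean formulas (see also Ganor et al., 2012). The Cauchy–Schwarz induction below is modelled on the proof of that bound.

In the next two proofs, $u(t)$ is the value of the subexpression $u$ at $c+th$, and $u_i=u^{(i)}(0)/i!$. We abbreviate $H_u=H(u_0,U_0)$ and $d_u=d(u_0,U_0)$.

*Proof.* We show by induction over the expression that

$$\delta u_1^2\le\Lambda_uH_u,\qquad \delta|u_2|\le\Lambda_u. \tag{8}$$

This holds for constants. It holds for variables because $H_u\ge\delta$. It passes to sums and differences by (5) and the Cauchy–Schwarz inequality.

For a product or square, the same inequality and Lemma 1 give

$$\delta\,(uv)_1^2\le\bigl(\Lambda_u|V_0|+\Lambda_v|U_0|\bigr)\Bigl(\frac{v_0^2}{|V_0|}H_u+\frac{u_0^2}{|U_0|}H_v\Bigr)\le\Lambda_{uv}H_{uv}.$$

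Moreover,

$$\delta|u_1v_1|\le\tfrac12(\Lambda_uH_v+\Lambda_vH_u)\le\Lambda_ud_v+\Lambda_vd_u.$$

Since $(uv)_2=u_2v_0+u_1v_1+u_0v_2$, we obtain

$$\delta|(uv)_2|\le\Lambda_u(|v_0|+d_v)+\Lambda_v(|u_0|+d_u)\le\Lambda_{uv}.$$

For $\psi(u)$, the steps already proved establish (8) for the partial sums of (6), with powers formed by repeated multiplication. Since $V_0\ge0$, the power $v^m$ has enclosure $V_0^m$ and Lipschitz constant $m|V_0|^{m-1}\Lambda_u$. The enclosures and Lipschitz constants of the partial sums therefore converge to $\psi(U_0)$ and $|\psi'(U_0)|\Lambda_u$. Their real Taylor coefficients converge too, so (8) holds in the limit. □

The constant $\Lambda$ ignores signs, whereas the usual derivative enclosures profit from cancellation. The next theorem shows that even their widths carry the information, and that they do so at every order.

**Theorem 4.** For every $k\ge1$ there is a constant $C_k$, depending only on $k$, with the following property. For every expression of Definition 1, in any number of variables, and all $Y,c,h$ with $c\pm h\in Y$,

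$$\frac{\bigl|D^{2k}f(c)[h]\bigr|}{(2k)!}\ \le\ C_k\,w\bigl(F_k(Y;h)\bigr).$$

One can take $C_1=4$.

*Proof.* 1. *The case $k=1$.* We show by induction over the expression that

$$|u_1|\le\lambda\,w(U_1)+H_u/\lambda\quad\text{for all }0<\lambda\le1, \tag{9}$$

$$|u_2|\le4\,w(U_1). \tag{10}$$

Write $\mu_u=\mu(U_1)$, so that $|u_1|\le\mu_u$. If $u_1\ne0$, we may put $\lambda=|u_1|/(2\mu_u)$ in (9). Hence (9) implies

$$u_1^2\le4H_u\mu_u. \tag{11}$$

Both (9) and (10) hold for constants. They hold for variables because $|h_j|\le H_u$. They pass to sums and differences by (5).

For a product or square we first claim that

$$|v_0u_1|\le\lambda\,w(U_1V_0)+\frac{v_0^2}{|V_0|}\,\frac{H_u}{\lambda}. \tag{12}$$

We may assume $v_0\ne0$. Put $\lambda'=\lambda|V_0|/|v_0|\ge\lambda$. By Lemma 2, the right side of (12) divided by $|v_0|$ is at least

$$E=\lambda w(U_1)+(\lambda'-\lambda)\mu_u+H_u/\lambda'.$$

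If $\lambda'\le1$, then $E\ge\lambda'w(U_1)+H_u/\lambda'\ge|u_1|$ by (9). If $\lambda'>1$, then (9) with parameter $1$ gives

$$E\ge w(U_1)+(\lambda'-1)\mu_u+\frac{H_u}{\lambda'}\ge\frac{w(U_1)+H_u}{\lambda'}+\Bigl(1-\frac1{\lambda'}\Bigr)\mu_u\ge|u_1|.$$

This proves (12). Add (12) to the same inequality with $u$ and $v$ exchanged, and apply Lemma 1. The result is (9) for $uv$.

Next, (11) and (5) give

$$|u_1v_1|\le2(H_v\mu_u+H_u\mu_v)\le4(d_v\mu_u+d_u\mu_v).$$

By (10), (5) and Lemma 2,

$$|(uv)_2|\le4\bigl(|v_0|w(U_1)+d_v\mu_u\bigr)+4\bigl(|u_0|w(V_1)+d_u\mu_v\bigr)\le4\,w\bigl((UV)_1\bigr).$$

For $\psi(u)$ we again use the partial sums of (6). Interval multiplication is associative, and $(A+B)V_1=AV_1+BV_1$ when $A,B\ge0$. So the first interval coefficient of $\sum b_mv^m$ is $\bigl(\sum mb_mV_0^{m-1}\bigr)V_1$. The first interval coefficients of the partial sums therefore converge to $\psi'(U_0)U_1$, and (9), (10) hold in the limit.

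2. *Odd coefficients.* Let $k\ge2$, and suppose that $C_1,\dots,C_{k-1}\ge1$ have been found. Let $C=C_k\ge1$ be a number to be fixed at the end. The letter $K$ denotes constants that depend only on $k$ and $C_1,\dots,C_{k-1}$, and **not on $C$**.

We prove $|u_{2k}|\le Cw(U_k)$, for all admissible $c$ and $h$ at once, by induction over the expression. Constants, variables, sums and differences are immediate.

Let $u$ be a subexpression for which the claim is known. Put $\omega_0(u)=d_u$, and $\omega_i(u)=w(U_i)$ for $i\ge1$. We assert that

$$u_{2i+1}^2\le K\,C_{i+1}\,\omega_i(u)\,|U_{i+1}|\qquad(0\le i<k). \tag{13}$$

For $i=0$ this follows from (11). Let $i\ge1$. Apply the known bounds at the point $c+th$ in the direction $h/2$. The coefficient $U_j$ is homogeneous of degree $j$ in $h$, so

$$|u^{(2j)}(t)|\le(2j)!\,2^jC_j\,w(U_j)\qquad(|t|\le\tfrac12,\quad j=i,\ i+1). \tag{14}$$

We also have $|u^{(i+1)}(t)|\le(i+1)!\,|U_{i+1}|$. Taking an $i$-th divided difference of $u^{(i+1)}$ at equidistant nodes, we find $\xi\in[-\frac12,\frac12]$ with $|u^{(2i+1)}(\xi)|\le K|U_{i+1}|$. By (14) with $j=i+1$,

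$$|u^{(2i+1)}(0)|\le KC_{i+1}|U_{i+1}|. \tag{15}$$

We now use an inequality of Landau type. If $|g|\le A$ and $|g''|\le B$ on $[-\frac12,\frac12]$, Taylor's formula gives $|g'(0)|\le A/\tau+B\tau/2$ for $0<\tau\le\frac12$. The choice $\tau=|g'(0)|/(B+2|g'(0)|)$ yields

$$g'(0)^2\le2A\bigl(B+2|g'(0)|\bigr).$$

For $g=u^{(2i)}$, together with (14) and (15), this is (13).

3. *Products and squares.* Put

$$S=w\bigl((UV)_k\bigr)-|v_0|w(U_k)-|u_0|w(V_k).$$

By Lemma 2 and (5),

$$S\ge d_v|U_k|+d_u|V_k|+\sum_{0<i<k}w(U_iV_{k-i}).$$

Hence $\omega_i(u)|V_{k-i}|\le S$ and $\omega_i(v)|U_{k-i}|\le S$ for $0\le i<k$.

Consider the terms of $(uv)_{2k}=\sum_qu_qv_{2k-q}$ with $0<q<2k$. If $i+j=k$ and $i,j\ge1$, then

$$|u_{2i}v_{2j}|\le C_iC_j\,w(U_i)w(V_j)\le KS.$$

If $i+j=k-1$, then (13) gives

$$(u_{2i+1}v_{2j+1})^2\le KC_{i+1}C_{j+1}\cdot\omega_i(u)|V_{j+1}|\cdot\omega_j(v)|U_{i+1}|\le KCS^2.$$

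The last step uses that $i+1$ and $j+1$ cannot both equal $k$, since $k\ge2$. Adding the terms $q=0$ and $q=2k$, we obtain

$$|(uv)_{2k}|\le C\bigl(w((UV)_k)-S\bigr)+K\sqrt C\,S. \tag{16}$$

4. *The functions $\psi$.* Now put

$$S=w(G^0_k)-|\psi'(u_0)|\,w(U_k),\qquad \sigma_r=|\psi^{(r)}(U_0)|-|\psi^{(r)}(u_0)|.$$

By (2) and Lemma 2, $S\ge\sigma_1|U_k|$. Let $j_1+\dots+j_r=k$ with positive integers $j_l$ and $r\ge2$. Retain the terms $j_1,j_2,\dots,j_r$ in successive applications of (2). This gives

$$S\ge w(G^0_k)-w(U_kG^1_0)\ge k^{-k}\,|U_{j_1}|\cdots|U_{j_{r-1}}|\;w(U_{j_r}G^r_0).$$

With Lemma 2 we conclude that, for every such decomposition of $k$,

$$\sigma_r\,|U_{j_1}|\cdots|U_{j_r}|\le KS\qquad(r\ge1), \tag{17}$$

$$|\psi^{(r)}(u_0)|\,|U_{j_1}|\cdots|U_{j_{r-1}}|\,w(U_{j_r})\le KS\qquad(r\ge2). \tag{18}$$

The Taylor coefficient of order $2k$ of $\psi(u)$ is

$$\psi'(u_0)u_{2k}+\sum_{R=2}^{2k}\frac{\psi^{(R)}(u_0)}{R!}\sum_{\substack{q_1+\dots+q_R=2k\\ q_l\ge1}}u_{q_1}\cdots u_{q_R}.$$

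Fix one term of the double sum. It has an even number of odd indices, which we divide into two groups of equal size. Let $T_1$ be the product of the following $R$ factors:

- $w(U_i)$ for each even index $2i$;
- $\omega_i(u)$ for each index $2i+1$ of the first group;
- $|U_{i+1}|$ for each index $2i+1$ of the second group.

Define $T_2$ in the same way with the groups exchanged. In each product the subscripts add up to $k$. Every even index is below $2k$, and at most one index equals $2k-1$. So (13) and the bounds of lower order give

$$|u_{q_1}\cdots u_{q_R}|\le K\sqrt{C\,T_1T_2}.$$

We claim that $|\psi^{(R)}(u_0)|\,T_1\le KS$. Suppose first that $T_1$ has $s\ge1$ factors $\omega_0(u)=d_u$. The other $r=R-s\ge1$ factors have positive subscripts with sum $k$, and each is at most $2|U_j|$ for its subscript $j$. By (7), $|\psi^{(R)}(u_0)|d_u^s\le s!\,\sigma_r$, and (17) applies. If $T_1$ has no factor $\omega_0(u)$, then all its $R\ge2$ subscripts are positive and at least one factor is a width. In that case (18) applies.

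The same argument works for $T_2$. Summing over the terms,

$$|(\psi(u))_{2k}|\le C\bigl(w(G^0_k)-S\bigr)+K\sqrt C\,S. \tag{19}$$

5. *Choice of the constant.* In (16) and (19) we have $S\ge0$, and $K$ does not depend on $C$. Any $C\ge\max\{1,K^2\}$ therefore completes the induction. □

Outward rounding only enlarges intervals, so Theorem 4 also holds for computed enclosures. From now on let $X_\delta=X+[-\delta,\delta]^n$ with $\delta>0$.

**Corollary 1.** Suppose that the expression can be evaluated on $X_\delta$. Let $\Delta_k$ be the width of $F_k(X_\delta;h)$, computed once with every $h_j$ replaced by $[-1,1]$. Then for all $c,y\in X$, the Taylor polynomial of $f$ of degree $2k-1$ at $c$ differs from $f(y)$ by at most

$$C_k\Delta_k\,\delta^{-k}\,\|y-c\|^{2k}.$$

*Proof.* For $x\in X$ and $\|h\|\le1$, Theorem 4 in the direction $\delta h$ gives $|D^{2k}f(x)[h]|/(2k)!\le C_k\Delta_k\delta^{-k}$. Use the Lagrange remainder. □

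**Remark 2.** Let $F'_j$ and $F''_{ij}$ be the gradient and Hessian enclosures obtained in forward mode from the product and chain rules. By induction and subdistributivity,

$$F_1\subseteq\sum_jh_jF'_j,\qquad 2F_2\subseteq\sum_{i,j}h_ih_jF''_{ij}.$$

Thus for $c\pm h\in Y$,

$$|D^2f(c)[h]|\le8\sum_j|h_j|\,w(F'_j(Y)),\qquad |D^4f(c)[h]|\le12\,C_2\sum_{i,j}|h_ih_j|\,w(F''_{ij}(Y)).$$

**Assertion 1.** Let $g_m(x)=(1-x^2)^m$ and $Y=[-1,1]$.

1. Bounds on $F_0,\dots,F_k$ do not bound the derivative of order $2k+1$, even near the centre of $Y$.
2. The range of $g_m'$ on $Y$ has width at most $4\sqrt m$. Nevertheless, every expression for $g_m$ has $w(F_1(Y;1))\ge m/4$.
3. Theorem 4 fails if the sine is admitted in Definition 1.

*Proof.* 1. Write $g_m$ as a product of $m$ factors $1-x^2$. For $|h|\le1$, the interval coefficients of a factor have magnitudes at most $1,2,1,0,\dots$. Hence $|F_j|\le\binom{2m}j$, and the coefficients of $m^{-k}g_m$ up to order $k$ are bounded by $2^k$.

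On the other hand, $g_m(z/\sqrt m)\to e^{-z^2}$ locally uniformly in $\mathbb C$. Choose a real $\xi$ at which the derivative of order $2k+1$ of the limit is nonzero. Then $|m^{-k}g_m^{(2k+1)}(\xi/\sqrt m)|$ grows like $\sqrt m$.

2. The maximum of $|g_m'|$ is attained at $x^2=1/(2m-1)$ and is at most $2\sqrt m$. Since $g_m''(0)=-2m$, Theorem 4 gives the second claim.

3. Take $m^{-k}\sin(mx)$. Its coefficient $F_k$ stays bounded, while its derivative of order $2k$ at $\pi/(2m)$ has absolute value $m^k$. □

Part 2 shows that the overestimation of forward derivative enclosures cannot be removed by rewriting the expression, however long the new form is.

### 2.3. Reliable rejection

Write the expression as a tree, and give each occurrence of a variable its own name. We call the resulting function $f^{\rm s}$ the *split function*. Each of its variables occurs only once. Hence $F(Y)$ is the exact range of $f^{\rm s}$ when every occurrence of $x_j$ varies independently in $Y_j$ (Moore, 1979). The interval Lipschitz constant is unchanged by splitting.

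**Theorem 5.** Suppose that the expression can be evaluated on $X_\delta$, and let $\kappa\ge\Lambda(X_\delta)/(4\delta)$.

1. Every box $Y\subseteq X$ with $w(F(Y))>0$ that contains a stationary global minimizer satisfies
$$\Bigl|\,pf^*(Y)-\frac12\,\Bigr|\le\frac{2\kappa\,w(Y)^2}{w(F(Y))}.$$

2. If a stationary global minimizer exists, the Algorithm returns an interval containing $f^*$, and a list of boxes containing all stationary global minimizers. The number of subdivisions is at most
$$\frac{2\,(17\kappa)^{n/2}\,w(X)^n}{\operatorname{vol}X}\;J_{n/2}(\varepsilon). \tag{20}$$

*Proof.* 1. Apply Theorem 3 to $f$ and to $f^{\rm s}$ on the enlarged region. At all points with coordinates in the respective intervals $X_j$, their second derivatives in directions of norm at most $1$ are bounded by $8\kappa$.

Let $Y\subseteq X$ have centre $c$. On $Y$ and on the corresponding split box, both functions differ from their linearizations at the centre by at most $\kappa w(Y)^2$. The range of the linearization of $f^{\rm s}$ is symmetric about $f(c)$. Therefore

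$$|\operatorname{mid}F(Y)-f(c)|\le\kappa w(Y)^2. \tag{21}$$

If $x^*\in Y$ is a stationary global minimizer, Taylor's formula at $x^*$ gives $|f(c)-f^*|\le\kappa w(Y)^2$. Thus

$$|\operatorname{mid}F(Y)-f^*|\le2\kappa w(Y)^2, \tag{22}$$

which is the first claim.

2. By (21), $\tilde f\ge f^*$ at all times. By (22), Step 4 never deletes a box containing a stationary global minimizer. In Step 2 the list contains such a box, and it is no wider than $A$. So

$$\tilde f\le f^*+3\kappa w(A)^2,$$

and the returned interval contains $f^*$.

Suppose that $A$, with centre $c$, is subdivided. Then $\operatorname{mid}F(A)\le\tilde f+2\kappa w(A)^2$, by Step 4 or, for $A=X$, by Step 1. With (21) this gives $f(c)\le f^*+6\kappa w(A)^2$. For $y\in A$, the linear terms cancel in

$$f(y)+f(2c-y)\le2f(c)+2\kappa w(A)^2.$$

Since $f(2c-y)\ge f^*$ and $\varepsilon<3\kappa w(A)^2$, we obtain

$$f(y)-f^*+\varepsilon\le17\kappa\,w(A)^2\qquad(y\in A). \tag{23}$$

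The number of subdivisions equals

$$\frac1{\operatorname{vol}X}\int_X\ \sum_{A\ni y}\Bigl(\frac{w(X)}{w(A)}\Bigr)^n dy,$$

where the sum runs over the subdivided boxes. Almost every $y$ lies in at most one such box of each width, so the sum is at most twice its largest term. Bounding that term by (23) gives (20). □

Let $a_j(x)$ be the sum of the absolute values of the partial derivatives of $f^{\rm s}$ with respect to the occurrences of $x_j$, evaluated at $x$. We say that the expression *overestimates to first order* at a stationary point $x^*$ if $a_j(x^*)>0$ for every $j$. This means that each component of the gradient vanishes there by cancellation between occurrences.

**Corollary 2.** Suppose that the expression can be evaluated on $X_\delta$, that all global minimizers are stationary, and that the expression overestimates to first order at each of them. Then, as $\varepsilon\to0$:

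- every reliable enclosure method needs $\Omega(J_n(\varepsilon))$ queries, with the answers of Theorem 2;
- given $\Lambda(X_\delta)$, the Algorithm needs $O(J_{n/2}(\varepsilon))=O(\sqrt{J_n(\varepsilon)})$ evaluations of $F$.

If the Hessian is positive definite at every global minimizer, these bounds are $\Omega(\varepsilon^{-n/2})$ and $O(\log(1/\varepsilon))$. The implied constants depend on the problem.

*Proof.* Let $Y\subseteq X$ have centre $c$ and half edges $r_j$. The linearizations used above give

$$\min_Yf-\underline F(Y)\ge\sum_j\bigl(a_j(c)-|\partial_jf(c)|\bigr)r_j-2\kappa w(Y)^2.$$

By continuity, every global minimizer has a box neighbourhood $W$ in $X$ on which (4) holds for some $\gamma>0$. The set of minimizers is compact, so finitely many such boxes cover a neighbourhood of it. Outside that neighbourhood the integrand of $J_n$ is bounded independently of $\varepsilon$. Theorem 2 now gives the lower bound.

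The upper bound is (20), and $J_{n/2}^2\le J_n\operatorname{vol}X$ by the Cauchy–Schwarz inequality.

If the Hessians are positive definite, there are finitely many minimizers, and $f-f^*$ is comparable to the squared distance from them. Integration in polar coordinates gives the stated orders. □

**Remark 3.** The lower bound is attained. Consider the Moore–Skelboe algorithm with the subdivision of Step 3, stopped when $w(F(A))\le\varepsilon$. It subdivides only boxes with $\underline F(A)\le f^*$, and on these $f-f^*+\varepsilon\le2\Lambda(X)w(A)$. The count in the proof of Theorem 5 gives $O(J_n(\varepsilon))$ subdivisions. Under the assumptions of Corollary 2, this algorithm is thus optimal up to a constant among all reliable enclosure methods.

**Remark 4.** The Algorithm does not need exact answers. If it requests the tolerance $\kappa w(Y)^2$ for each box, then (21), and with it Theorem 5, holds with $2\kappa$ in place of $\kappa$.

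**Remark 5.** If $f^*$ is known, as in the experiments of (Csendes, 2001), one can set $\tilde f=f^*$ in Step 1. Then (23) holds whichever box with $3\kappa w(A)^2>\varepsilon$ is subdivided. So (20) is valid for every selection rule among these boxes, including that of maximal $pf^*$.

## 3. A worked example

No computer experiments are reported here, but the bounds can be evaluated by hand. Take

$$f(x)=(x_1^2-x_1)+(x_2^2-x_2)\quad\text{on }X=[0,1]^2.$$

Then $f-f^*$ is the squared Euclidean distance from $(\frac12,\frac12)$.

For $x\in[a,b]\subseteq[\frac14,\frac34]$ we have

$$x^2-x-(a^2-b)=(x+a)(x-a)+(b-x)\ge\tfrac12(b-a).$$

So (4) holds on $W=[\frac14,\frac34]^2$ with $\gamma=\frac12$. Integrating over the disc inscribed in $W$, Theorem 2 requires at least $\frac\pi4(\varepsilon^{-1}-16)$ queries.

With $\delta=\frac12$ we get $\Lambda(X_\delta)=8$ and $\kappa=4$. Integrating over the disc circumscribed about $X$, Theorem 5 allows at most $1+544\,\pi\ln(1+1/(2\varepsilon))$ evaluations.

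*Table I. Proved bounds on the number of evaluations of $F$.*

| $\varepsilon$ | Any reliable enclosure method | The Algorithm, given $\Lambda(X_\delta)=8$ |
|---|---|---|
| $10^{-4}$ | $\ge7.8\cdot10^{3}$ | $\le1.5\cdot10^4$ |
| $10^{-8}$ | $\ge7.8\cdot10^{7}$ | $\le3.1\cdot10^4$ |
| $10^{-12}$ | $\ge7.8\cdot10^{11}$ | $\le4.7\cdot10^4$ |

## 4. Summary and conclusions

Up to arbitrarily small errors, finitely many values of a natural interval extension obey no laws beyond the three consistency conditions. For this reason RejectIndex rejection cannot be made reliable from enclosures alone.

Forward derivative enclosures of exp-log expressions behave differently. An enclosure of order $k$ certifies smoothness of order $2k$, and in general no more. At first order this supplies a rigorous threshold for the RejectIndex from one interval Lipschitz constant. The resulting test removes the cluster effect at nondegenerate stationary minimizers, with no derivative evaluations during the search.

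The theorems say which data suffice for verification. They do not claim that the Algorithm is faster than methods that compute centred forms or interval Hessians. The constants $C_k$ have not been optimized. Reverse mode differentiation and recurrences other than those of Definition 2 are not covered, and trigonometric functions require further information.
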